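\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\wb}{\overline{\mathbf{w}}}
\newcommand{\wt}{\widetilde{\mathbf{w}}}
\newcommand{\Wt}{\widetilde{\mathbf{W}}}
\newcommand{\gb}{\overline{\mathbf{g}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Convergence Proof for Consensus-based Decentralized Distributed Swarm Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consensus-based decentralized distributed swarm learning (CD-DSL) trains a model on edge devices by combining neighbor averaging, gradient steps, and particle swarm updates. Its main guarantee, due to Yao et al., is an ergodic convergence theorem for non-convex objectives. This paper proves that theorem in a few lines, by completing one square in the increment of the common model. The proof needs no auxiliary lemma and no bound on data dissimilarity, gradient norms, or the spectral gap. It improves every constant and removes the additive heterogeneity term. We also give a short derivation of the consensus bound and a rate for individual devices. Two examples show that the averaged update assumed by Yao et al.\ cannot be dropped, and that the rate for individual devices must contain a swarm perturbation term.
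\end{abstract}

\begin{IEEEkeywords}
Distributed swarm learning, decentralized optimization, inexact gradient descent, non-convex objectives, ergodic convergence.
\end{IEEEkeywords}

\section{Introduction}
Edge devices often have to learn a shared model from data that differ across devices and cannot be pooled. Distributed swarm learning (DSL) approaches this task by adding particle swarm terms to local gradient steps~\cite{wang2024,fan2023}. Yao et al.~\cite{yao2026} recently proposed a serverless version, CD-DSL, in which each device averages the models of its neighbors with weights determined by their losses.

The main result on CD-DSL is the ergodic bound~\cite[Theorem~1]{yao2026}. It controls the gradient at the common model by the initial gap, the consensus error, the data heterogeneity, and the swarm perturbation. Its proof takes a gradient bias inequality from~\cite{yao2025}, applies smoothness, and restricts the learning rate so that the squared gradient has a negative coefficient. That argument is sketched in~\cite{yao2026}, with details deferred to an extended version that we have not consulted. We know of no other proof.

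A more direct tool is available from the analysis of inexact gradient methods. There, completing the square in the smoothness inequality isolates the error of the search direction, as in Li et al.~\cite[Lemma~2]{li2021} and Ajalloeian and Stich~\cite[Lemma~2]{ajalloeian2020}. Bounding the error of an averaged gradient by the consensus error is likewise standard in decentralized learning, as in Lian et al.~\cite{lian2017}. We claim neither idea as new.

This paper observes that the ergodic bound for CD-DSL needs nothing beyond these two ideas, provided that the square is completed on the whole increment, swarm term included. No cross term with the gradient then has to be estimated or absorbed. The contributions are the following.
\begin{enumerate}
\item We give a self-contained proof of~\cite[Theorem~1]{yao2026} from one inequality and one identity. It uses fewer hypotheses and lowers the constants $(4,\frac38,3,6)$ to $(2,\frac18,0,2)$.
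\item We obtain the consensus bound~\cite[Theorem~2]{yao2026} from one triangle inequality, and deduce a corrected rate for individual devices.
\item We give two examples that mark the limits of these statements.
\end{enumerate}
The proof in item 1) does not depend on items 2) and 3).

\noindent\emph{Notations:} We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The vector $\one\in\mathbb{R}^K$ has all entries equal to one, and $\bJ=\frac1K\one\one^\top$. The matrix with columns $\mathbf{x}_i$ is $[\mathbf{x}_i]_i$. Sums over $i$ run from $1$ to $K$, and sums over $t$ from $0$ to $T-1$.

\section{CD-DSL: Model and Assumptions}
This section recalls the setting of~\cite[Section~III]{yao2026} and states the bound to be proved.

\subsection{Problem Formulation}
Each of $K$ devices has a differentiable loss $f_i:\mathbb{R}^N\to\mathbb{R}$, and the global objective is $F\triangleq\frac1K\sum_i f_i$.

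\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, and $F^\star\triangleq\inf F$ is finite.
\end{assumption}

In~\cite{yao2026}, $L$ and $F^\star$ are written $L_{\max}$ and $F(\wb^\star)$. Device $i$ holds the model $\wt_{i,t}$ at time $t$. The common model and the consensus error $e_t\ge0$ are given by
\begin{equation*}
\wb_t\triangleq\frac1K\sum_i\wt_{i,t},\qquad
e_t^2\triangleq\frac1K\sum_i\|\wt_{i,t}-\wb_t\|^2 .
\end{equation*}
Put $\Wt_t\triangleq[\wt_{i,t}]_i$ and $\bE_t\triangleq\Wt_t-\wb_t\one^\top$, so that $\bE_t\one=\mathbf{0}$ and $\|\bE_t\|_F=\sqrt K e_t$. The initial models and the learning rates $\alpha_t$ are deterministic, and $\Delta\triangleq F(\wb_0)-F^\star$.

\subsection{CD-DSL Algorithm}
The local models evolve by
\begin{equation}\label{eq:local}
\Wt_{t+1}=\Wt_t\bP_t-\alpha_t[\nabla f_i(\wt_{i,t})]_i+[\bxi_{i,t}]_i .
\end{equation}
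The mixing matrix $\bP_t=\{p^t_{j,i}\}$ is nonnegative, with $\one^\top\bP_t=\one^\top$. CD-DSL uses the Gibbs weights $p^t_{j,i}\propto\exp(-f_i(\wt_{j,t})/\tau)$, where $\tau>0$ and $j$ ranges over $i$ and its neighbors. The swarm term is
\begin{align*}
\bxi_{i,t}={}&c_0\mathbf{v}_{i,t}+c_1b_{i,t}(\wt_{i,t-1}-\wt_{i,t})\\
&+c_2\Big(\sum\nolimits_j p^t_{j,i}\wt_{j,t}-\wt_{i,t}\Big).
\end{align*}
Here $\mathbf{v}_{i,t}$ is the velocity, $b_{i,t}$ is the indicator of the event $f_i(\wt_{i,t-1})>f_i(\wt_{i,t})$, and $c_0,c_1,c_2$ may be random.

\begin{assumption}[Bounded swarm perturbation]\label{as:swarm}
For all $i$ and $t$, $\|\bxi_{i,t}\|\le\beta_t$.
\end{assumption}

The choice in~\cite{yao2026} is $\beta_t=(|c_0|+|c_1|+2|c_2|)\overline\nu_t$, with $\overline\nu_t$ a bound on the local updates. Any valid bound will do here.

\begin{assumption}[Common model update]\label{as:mean}
With $\gb_t\triangleq\frac1K\sum_i\nabla f_i(\wt_{i,t})$ and $\overline{\bxi}_t\triangleq\frac1K\sum_i\bxi_{i,t}$,
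\begin{equation}\label{eq:mean}
\wb_{t+1}-\wb_t=\overline{\bxi}_t-\alpha_t\gb_t .
\end{equation}
\end{assumption}

This is not an added hypothesis: \cite{yao2026} states \eqref{eq:mean} in the paragraph that sets up its Theorem~1. It follows from \eqref{eq:local} when $\bP_t\one=\one$, but not from column stochasticity alone. Remark~2 and Example~1 describe what happens without it.

\subsection{The Ergodic Bound}
Let $A_T\triangleq\sum_t\alpha_t$, and let $\sigma^2$ be the dissimilarity constant of the local losses. Consider the inequality
\begin{align}
\frac{1}{A_T}\sum_t\alpha_t\E\|\nabla F(\wb_t)\|^2
\le{}&\frac{C_1\Delta}{A_T}+\frac{C_2}{A_T}\sum_t\frac{\E[e_t^2]}{\alpha_t}\nonumber\\
&+C_3\sigma^2+\frac{C_4}{A_T}\sum_t\frac{\E[\beta_t^2]}{\alpha_t}.\label{eq:target}
\end{align}
Theorem~1 of~\cite{yao2026} asserts \eqref{eq:target} for every $T\ge1$, with $(C_1,C_2,C_3,C_4)=(4,\frac38,3,6)$, when $\lambda=\sup_t|\lambda_2(\bP_t)|<1$ and
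\begin{equation}\label{eq:step}
0<\alpha_t\le\min\Big\{\frac1{4L},\frac{1-\lambda}{2\sqrt2L}\Big\}.
\end{equation}
All terms on the right of \eqref{eq:target} are nonnegative, so smaller constants give a stronger statement.

\section{Theoretical Analysis}
We first prove the ergodic bound, and then turn to consensus and to individual devices.

\begin{theorem}[Ergodic convergence]\label{th:ergodic}
Let Assumptions~\ref{as:smooth}--\ref{as:mean} hold, and let $0<\alpha_t\le1/L$. For every $T\ge1$ and on every sample path,
\begin{equation}\label{eq:path}
\sum_t\alpha_t\|\nabla F(\wb_t)\|^2\le2\Delta+\sum_t\frac{(\beta_t+\alpha_tLe_t)^2}{\alpha_t}.
\end{equation}
If $\alpha_t\le1/(4L)$, and in particular under \eqref{eq:step}, then \eqref{eq:target} holds with the constants $(2,\frac18,0,2)$.
\end{theorem}

\begin{proof}
Fix $t$, and write $\bd=\wb_{t+1}-\wb_t$, $\bh=\nabla F(\wb_t)$, and $F_t=F(\wb_t)$. Since $\nabla F$ is $L$-Lipschitz, integration along $\bd$ gives $F_{t+1}-F_t\le\langle\bh,\bd\rangle+\frac L2\|\bd\|^2$. Multiply by $2\alpha_t$, use $\alpha_tL\le1$, and add $\alpha_t^2\|\bh\|^2$ to both sides:
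\begin{equation}\label{eq:square}
\alpha_t^2\|\bh\|^2+2\alpha_t(F_{t+1}-F_t)\le\|\bd+\alpha_t\bh\|^2 .
\end{equation}
By \eqref{eq:mean}, the vector on the right is
\begin{equation}\label{eq:residual}
\bd+\alpha_t\bh=\overline{\bxi}_t+\frac{\alpha_t}{K}\sum_i\big(\nabla f_i(\wb_t)-\nabla f_i(\wt_{i,t})\big).
\end{equation}
Its norm is at most $\beta_t+\alpha_tLe_t$, because $\frac1K\sum_i\|\wt_{i,t}-\wb_t\|\le e_t$. Dividing \eqref{eq:square} by $\alpha_t$, summing over $t$, and using $F_0-F_T\le\Delta$ proves \eqref{eq:path}.

If $\alpha_tL\le\frac14$, then $(\beta_t+\alpha_tLe_t)^2\le2\beta_t^2+\frac18e_t^2$. Taking expectations in \eqref{eq:path} and dividing by $A_T$ gives \eqref{eq:target}.
\end{proof}

This completes the proof of~\cite[Theorem~1]{yao2026}. Heterogeneity does not appear explicitly because \eqref{eq:residual} compares each $\nabla f_i$ only with itself. It affects the common model through $e_t$ and $\beta_t$ alone. Moreover, \eqref{eq:square} holds for an arbitrary increment $\bd$, so the same proof covers two variants of the model.

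\smallskip
\noindent\textbf{Remark 1 (Inexact gradients).}
Let $\gb_t$ in \eqref{eq:mean} be any estimate, such as a minibatch gradient, that obeys the bias inequality assumed in~\cite{yao2026}, even if only in expectation: $\E\|\gb_t-\bh\|^2\le2L^2\E[e_t^2]+\sigma^2$. Since $\bd+\alpha_t\bh=\overline{\bxi}_t-\alpha_t(\gb_t-\bh)$, for $\alpha_tL\le\frac14$ we have
\begin{equation*}
\E\|\bd+\alpha_t\bh\|^2\le2\E[\beta_t^2]+\tfrac14\E[e_t^2]+2\alpha_t^2\sigma^2 .
\end{equation*}
Thus \eqref{eq:square} yields \eqref{eq:target} with $(2,\frac14,2,2)$, which are again smaller than the constants of~\cite{yao2026}.

\smallskip
\noindent\textbf{Remark 2 (Unbalanced mixing).}
Drop Assumption~\ref{as:mean} and use \eqref{eq:local} directly. Column stochasticity gives
\begin{equation}\label{eq:mix}
\Wt_t\bP_t=\wb_t\one^\top+\bE_t(\bP_t-\bJ).
\end{equation}
Averaging the columns adds $\frac1K\bE_t(\bP_t\one-\one)$ to the right of \eqref{eq:residual}. This term has norm at most $\chi_te_t$, where $\chi_t\triangleq\|\bP_t\one-\one\|/\sqrt K$ is the imbalance measure used in~\cite{wu2022}. Hence \eqref{eq:path} holds for all column stochastic $\bP_t$, with $\alpha_tL+\chi_t$ in place of $\alpha_tL$. If $\chi_t\le0.3$ and $\alpha_tL\le\frac14$, then $(a+b)^2\le6a^2+\frac65b^2$ and $\frac65(0.55)^2<\frac38$ give \eqref{eq:target} with $(2,\frac38,0,6)$.

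\smallskip
Dissimilarity and connectivity are needed only to control $e_t$. For the next two results, assume that for some $\lambda<1$ and all $\mathbf{w}$ and $t$,
\begin{equation}\label{eq:extra}
\frac1K\sum_i\|\nabla f_i(\mathbf{w})-\nabla F(\mathbf{w})\|^2\le\sigma^2,\quad
\|\bP_t-\bJ\|\le\lambda .
\end{equation}
The norm condition is the one used in the proof of~\cite[Theorem~2]{yao2026}. The argument below is the usual contraction estimate for decentralized gradient descent; see, e.g.,~\cite{yuan2016}.

\begin{theorem}[Consensus error]\label{th:consensus}
Under Assumptions~\ref{as:smooth} and~\ref{as:swarm} and \eqref{eq:extra}, the iteration \eqref{eq:local} with $\alpha_t>0$ satisfies
\begin{equation}\label{eq:consensus}
e_{t+1}\le(\lambda+\alpha_tL)e_t+\alpha_t\sigma+\beta_t .
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathbf{y}=\wb_t-\alpha_t\nabla F(\wb_t)$. The mean minimizes the sum of squared distances, so $\sqrt Ke_{t+1}\le\|\Wt_{t+1}-\mathbf{y}\one^\top\|_F$. By \eqref{eq:local} and \eqref{eq:mix}, this matrix equals
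\begin{align*}
\bE_t(\bP_t-\bJ)&-\alpha_t[\nabla f_i(\wt_{i,t})-\nabla f_i(\wb_t)]_i\\
&-\alpha_t[\nabla f_i(\wb_t)-\nabla F(\wb_t)]_i+[\bxi_{i,t}]_i .
\end{align*}
After division by $\sqrt K$, the four terms have Frobenius norms at most $\lambda e_t$, $\alpha_tLe_t$, $\alpha_t\sigma$, and $\beta_t$.
\end{proof}

Inequality \eqref{eq:consensus} and its iterates imply both bounds of~\cite[Theorem~2]{yao2026}, where $L$ and $\sigma$ carry an extra factor $\sqrt2$.

\begin{corollary}[Individual devices]\label{co:device}
Let Assumptions~\ref{as:smooth}--\ref{as:mean} and \eqref{eq:extra} hold. Let $\alpha_t=\alpha$ satisfy \eqref{eq:step} with the $\lambda$ of \eqref{eq:extra}, and let $\beta_t\le\overline\beta\alpha$. Then every device $i$ satisfies
\begin{equation}\label{eq:device}
\frac1T\sum_t\|\nabla F(\wt_{i,t})\|^2\le\frac{4\Delta}{\alpha T}+4\overline\beta^2+(2K+4)L^2R_T,
\end{equation}
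where
\begin{equation*}
R_T\triangleq\frac{4e_0^2}{(1-\lambda)T}+\frac{8\alpha^2(\sigma+\overline\beta)^2}{(1-\lambda)^2}.
\end{equation*}
\end{corollary}

\begin{proof}
Put $\rho=\lambda+\alpha L$, so that $1-\rho\ge(1-\lambda)/2$. Iterating \eqref{eq:consensus} gives $e_t\le\rho^te_0+\alpha(\sigma+\overline\beta)/(1-\rho)$. Squaring and summing gives $\frac1T\sum_te_t^2\le R_T$. By \eqref{eq:path},
\begin{equation*}
\frac1T\sum_t\|\nabla F(\wb_t)\|^2\le\frac{2\Delta}{\alpha T}+2\overline\beta^2+2L^2R_T .
\end{equation*}
Finally, $\|\nabla F(\wt_{i,t})\|^2\le2\|\nabla F(\wb_t)\|^2+2KL^2e_t^2$.
\end{proof}

\noindent\textbf{Remark 3.}
For $\alpha=\alpha_0\sqrt{K/T}$ and all other parameters fixed, the right side of \eqref{eq:device} is $4\Delta/(\alpha_0\sqrt{KT})+4\overline\beta^2+\mathcal O(1/T)$. The non-vanishing term in~\cite[Corollary~1]{yao2026} is $\mathcal O(\sigma^2)$ instead of $\mathcal O(\overline\beta^2)$. We do not claim that corollary as printed, since Example~2 contradicts it.

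\section{Analytical Examples}
We now test, by exact computation, whether Assumption~\ref{as:mean} or the term $\overline\beta^2$ can be removed.

\subsection{Example Settings}
Both examples run \eqref{eq:local} with $N=1$ on the complete graph, with Gibbs weights. All devices have the same loss $F$, so $\sigma=0$. The columns of $\bP_t$ are then equal, so $\bP_t$ has rank one and $\lambda_2(\bP_t)=0$. In both cases $L=1$, $|F'|\le1$, $F^\star=0$, and the local updates are bounded. Condition \eqref{eq:step} becomes $0<\alpha_t\le\frac14$.

\subsection{Evaluation and Comparison}
\noindent\textbf{Example 1 (Assumption~\ref{as:mean} cannot be dropped).}
Mixing that is not doubly stochastic is known to bias decentralized methods~\cite{morral2014}. Here it defeats \eqref{eq:target} for every choice of absolute constants.

Take $F(w)=1-\cos w$, $\alpha_t=\frac14$, and $c_0=c_1=c_2=0$, so that $\beta_t=0$. Let $K\ge3$ and $s=2\pi/(K-1)$. Start device $1$ at $2\pi$ and all others at $-s$. Then $\wb_0=0$, $\Delta=0$, and $e_0^2=4\pi^2/(K-1)$. In the first step, every device assigns to device $1$ the weight
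\begin{equation*}
q=\big(1+(K-1)\exp(-(1-\cos s)/\tau)\big)^{-1}.
\end{equation*}
As $\tau$ ranges over $(0,\infty)$, $q$ covers $(1/K,1)$, and the mixed model $y=2\pi q-(1-q)s$ covers $(0,2\pi)$. Since $|\gb_0|\le1$, we can choose $\tau$ with $y=\pi/2+\gb_0/4$. Then $\wt_{i,1}=y-\frac14\sin\wt_{i,0}$, so $\wb_1=\pi/2$. Also $e_1\le e_0/4$, because $|\wt_{i,1}-y|\le\frac14|\wt_{i,0}|$.

For $T=2$, the left side of \eqref{eq:target} equals $\frac12$. The right side is $8C_2(e_0^2+e_1^2)\le34\pi^2C_2/(K-1)$, which is smaller for large $K$. For $C_2=\frac38$, any $K\ge253$ suffices. Thus \eqref{eq:mean} has to be read as a hypothesis of~\cite[Theorem~1]{yao2026}.

\smallskip
\noindent\textbf{Example 2 (The swarm term in \eqref{eq:device} is needed).}
Let $F(w)=w^2/2$ for $|w|\le1$, and $F(w)=|w|-\frac12$ otherwise. Take $c_0=c_2=0$, $c_1=2$, $\alpha_t=\alpha\le\frac14$, and $\wt_{i,-1}=\wt_{i,0}=2$ for all $i$. The devices always agree, so $\bP_t=\bJ$, and both Assumption~\ref{as:mean} and \eqref{eq:extra} hold.

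The first step moves each model to $2-\alpha$. The loss has decreased, so the next swarm term is $2\alpha$, and the model returns to $2$. The loss has now increased, so the next swarm term is zero and the cycle repeats. Every update has size $\alpha$, and $\beta_t=2\alpha$ is valid. The left side of \eqref{eq:device} equals $1$ for every $T$. With $\sigma=0$ and $\alpha=\alpha_0\sqrt{K/T}$, the rate in~\cite[Eq.~(17)]{yao2026} would force it to tend to zero.

\section{Conclusion}
The ergodic convergence theorem for CD-DSL follows from completing one square and bounding one residual. The resulting bound holds on every sample path, has smaller constants, and contains no additive heterogeneity term. Under Assumption~\ref{as:mean} and \eqref{eq:extra}, the error that persists at small learning rates is controlled by the swarm perturbation alone.

\end{document}
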